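\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\lm}{\mathrm{limit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\title{Offline Line Aggregation with Deadlines:\\
A Near-Cubic Lower Bound for Dynamic Programs\\ and Faster Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

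\begin{document}

\maketitle

\begin{abstract}
In line aggregation with deadlines, each of $n$ requests has a time window and a location, and a service of cost $y$ covers the currently open requests at locations up to $y$.
An optimal offline solution can be found by an $O(n^3)$ dynamic program.
We ask whether a problem with so little input really needs cubic work.
For pure dynamic programs, that is, $(\min,+)$ circuits, we show that it essentially does: $\Omega(n^3/\log^3 n)$ operations are necessary.
The bound is unconditional.
It holds with only $O(\log n)$ distinct locations, even if the circuit is tailored to the time windows and receives all affine functions of the locations for free.
The same construction reduces minimum-weight $3k$-clique on $q$ vertices to an instance with $O(q^{k+2})$ requests.
We then give two ways around the bound.
The optimum can be computed within the time of one $(\min,+)$ matrix product, which is now known to be $O(n^{2.9995})$ for polynomially bounded integers.
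A $(1+\eps)$-approximate solution can be computed in time $n\cdot\mathrm{poly}(1/\eps,\log n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several tasks are handled together, the cost of the batch is often set by its most demanding member.
A truck that supplies customers along a road drives to the farthest one, and an oven runs for the longest baking time in its load.
If each task must also be handled within its own time window, the planner has to decide which tasks to combine.

\emph{Line aggregation with deadlines} (LAD) models this choice.
Each request has a release time, a deadline, and a location on the positive half-line.
A service at time $t$ and location $y$ covers the requests whose windows contain $t$ and whose locations are at most $y$, and its cost is $y$.
The goal is to cover all requests as cheaply as possible.

LAD is the case of multi-level aggregation with deadlines~\cite{bienkowski2020} in which the tree is a path.
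Its online version is well understood.
The best competitive ratio is $4$ for deterministic algorithms~\cite{bienkowski2021}, and Lu~\cite{lu2026} recently proved that it is $e$ for randomized algorithms.

The offline problem is APX-hard on trees of depth two~\cite{bienkowski2015}, but on a path Lu~\cite{lu2026} solves it in $O(n^3)$ time by a dynamic program over pairs of deadlines.
The problem has also been studied under other names.
Requests can share a service exactly when their windows pairwise intersect, so LAD asks for a partition of an interval graph into cliques, where each clique pays its largest weight.
Cubic dynamic programs for this formulation were given by Finke et al.~\cite{finke2008} and Gijswijt et al.~\cite{gijswijt2007}, and Becchetti et al.~\cite{becchetti2009} used dynamic programming for aggregation in chain networks.
We know of no polynomial improvement on the cubic bound, and of no work that asks whether one exists.

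There is reason to expect an improvement.
The input consists of $3n$ numbers, and similar recurrences with linear-size input have much faster solutions, as for optimal search trees~\cite{knuth1971} and matrix chain products~\cite{hu1982}.
The usual explanation of a cubic running time is also unavailable.
Multiplying $s\times s$ matrices over the $(\min,+)$ semiring takes $s^3$ semiring operations~\cite{kerr1970}, but $n$ requests can only hold matrices of side $O(\sqrt n)$, which accounts for $n^{3/2}$ operations.

\begin{table}[t]
\centering
\caption{Results for offline LAD with $n$ requests. The previous bound was $O(n^3)$.}
\label{tab:results}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Result & Reference\\
\midrule
Pure dynamic programs & $\Omega(n^3/\log^3 n)$ gates, with $O(\log n)$ locations & Theorem~\ref{thm:lower}\\
Exact algorithms & time $O(n^\gamma)$ gives min-weight $3k$-clique in $O(q^{\gamma(k+2)})$ & Corollary~\ref{cor:clique}\\
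Exact algorithms & $O(n^{2.9995})$ time for integer locations $n^{O(1)}$ & Theorem~\ref{thm:exact}\\
$(1+\eps)$-approximation & $n\cdot\mathrm{poly}(1/\eps,\log n)$ time & Theorem~\ref{thm:approx}\\
\bottomrule
\end{tabular}
\end{table}

Our main result is that the cubic dynamic program is nevertheless optimal among pure dynamic programs, up to a factor $O(\log^3n)$.
The reason is that LAD can simulate a loop-free program with one register and a stack.
The time of a forced service stores the register, cheap requests implement the instructions, and expensive requests with nested windows compare values far apart in the computation.
The simulation also reduces minimum-weight clique to LAD, which is a statement about arbitrary algorithms.
We complement it with a truly subcubic exact algorithm and a near-linear approximation scheme.
In particular, every pure dynamic program for LAD is polynomially slower than the best algorithm.
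Table~\ref{tab:results} lists the results.

Several ingredients come from earlier work.
Splitting a clique into three groups is due to Ne\v{s}et\v{r}il and Poljak~\cite{nesetril1985}.
Checking the three groups against each other through nested brackets is the idea behind the lower bounds of Abboud, Backurs, and Vassilevska Williams for parsing~\cite{abboud2018} and of Koutris and Deep for Dyck reachability in sparse graphs~\cite{koutris2023}.
Our gate count adapts Schnorr's bound for separated polynomials~\cite{schnorr1976}; see~\cite{jerrum1982,jukna2015} for such bounds in dynamic programming.
The main new step is to realize these computations using only time windows and locations, with linear overhead and few distinct locations.
The exact algorithm is a direct combination of Valiant's parsing method~\cite{valiant1975} with the recent $(\min,+)$ product of Alman and Vassilevska Williams~\cite{alman2026}.

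Section~\ref{sec:prelim} fixes the problem and the circuit model.
Section~\ref{sec:encoding} develops the simulation, and Section~\ref{sec:lower} derives the lower bound from it.
The two algorithms appear in Sections~\ref{sec:exact} and~\ref{sec:approx}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $[N]=\{0,\ldots,N-1\}$.

\subsection{Line Aggregation with Deadlines}

An instance $I$ is a list of $n$ requests.
Request $r$ has a \emph{window} $[a_r,d_r]$ and a \emph{location} $x_r>0$.
A \emph{service} $(t,y)$ has cost $y$ and \emph{covers} $r$ if $a_r\le t\le d_r$ and $y\ge x_r$.
A \emph{solution} is a set of services that covers all requests, and $\OPT(I)$ is the least total cost of a solution.

Call a solution \emph{normal} if its service times are distinct deadlines of requests and its service locations are locations of requests.
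Some optimal solution is normal~\cite{lu2026}.
Indeed, we can discard the services that cover nothing, move each other service to the earliest deadline and the largest location among the requests it covers, and keep only the farthest service at each time.

\subsection{The Interval Recurrence}

Let $\tau_1<\cdots<\tau_m$ be the distinct deadlines, and put $\tau_0=-\infty$ and $\tau_{m+1}=+\infty$.
For $0\le i<j\le m+1$, let $I(i,j)$ consist of the requests whose windows lie in the open interval $(\tau_i,\tau_j)$.
Let $F(i,j)=\OPT(I(i,j))$, so that $\OPT(I)=F(0,m+1)$.
Let $h(i,j)$ be the largest location in $I(i,j)$, or $0$ if $I(i,j)$ is empty.
We use the recurrence of~\cite{lu2026} in a form with no restriction on the split point.

\begin{lemma}
\label{lem:recurrence}
We have $F(i,i+1)=0$, and for $j\ge i+2$,
\begin{equation}
\label{eq:recurrence}
F(i,j)=h(i,j)+\min_{i<k<j}\{F(i,k)+F(k,j)\}.
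\end{equation}
\end{lemma}

\begin{proof}
No deadline lies in $(\tau_i,\tau_{i+1})$, so $I(i,i+1)$ is empty.
If $I(i,j)$ is empty, both sides of~\eqref{eq:recurrence} vanish.
Otherwise, for each $k$ the service $(\tau_k,h(i,j))$ covers all requests of $I(i,j)$ outside $I(i,k)\cup I(k,j)$, which proves ``$\le$''.
Conversely, a normal optimal solution for $I(i,j)$ contains a service $(\tau_k,h(i,j))$ with $i<k<j$.
Its earlier services cover $I(i,k)$ and its later services cover $I(k,j)$, which proves ``$\ge$''.
\end{proof}

\subsection{Pure Dynamic Programs}

A \emph{pattern} $\Pi$ consists of $n$ windows, each with a \emph{rank} in $\{1,\ldots,D\}$.
A vector $y$ with $0<y_1<\cdots<y_D$ turns $\Pi$ into an instance, by placing the requests of rank $\ell$ at location $y_\ell$.
Let $f_\Pi(y)$ be the optimum of this instance.

A \emph{circuit} is a directed acyclic graph of gates with one output gate.
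Each input gate holds an arbitrary real affine function of the variables.
Every other gate computes the minimum or the sum of two earlier gates, its \emph{children}.
The circuit \emph{solves} $\Pi$ if it outputs $f_\Pi(y)$ whenever $0<y_1<\cdots<y_D$.

Circuits with $\min$ and $+$ gates are the standard model of pure dynamic programming~\cite{jukna2015}.
Our version is generous in two ways.
The circuit may depend arbitrarily on $\Pi$, so all processing of the windows and of the order of the locations is free.
Moreover, the input gates may scale and subtract locations.
For a fixed pattern, each $h(i,j)$ is zero or a fixed variable.
Lemma~\ref{lem:recurrence} therefore gives the following benchmark.

\begin{theorem}[\cite{lu2026}, restated]
\label{thm:benchmark}
Every pattern with $n$ requests is solved by a circuit with $O(n^3)$ gates.
\end{theorem}

\section{Encoding Triangle Problems in LAD}
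\label{sec:encoding}

We proceed in three steps.
We first represent a weighted bipartite graph by a linear number of requests.
We then chain such graphs together and add comparisons between distant layers.
Finally, we use the resulting layered graphs to search over triples.

\subsection{Representing a Bipartite Graph}

Choosing an edge is naturally a minimum, whereas a service pays a maximum.
The following lemma converts one into the other.
It is a form of the known fact that a staircase in three dimensions has linear complexity (see, e.g.,~\cite{daechert2015}), and we include a proof.

Let $A$ and $B$ be nonempty intervals of integers.
Say that a pair $(i',j')$ \emph{encloses} $(i,j)$ if $i'\le i$ and $j\le j'$.
Let $e_1,\ldots,e_\nu$ be distinct pairs in $A\times B$, and let $\kappa_1\le\cdots\le\kappa_{\nu+1}$ be real numbers.
For $(i,j)\in A\times B$, put $\varphi(i,j)=\kappa_t$, where $t$ is the first index such that $e_t$ encloses $(i,j)$, and $t=\nu+1$ if there is none.

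\begin{lemma}
\label{lem:staircase}
There is a set $Q\subseteq A\times B\times\{1,\ldots,\nu+1\}$ with $|Q|\le2\nu+1$ such that
$$
\varphi(i,j)=\max\{\kappa_t:(p,q,t)\in Q,\ i\le p,\ q\le j\}
\qquad\text{for all }(i,j)\in A\times B.
$$
The set $Q$ does not depend on the numbers $\kappa_t$ and can be computed in $O((\nu+1)\log(\nu+2))$ time.
\end{lemma}

\begin{proof}
Add the two sentinels $(\min A-1,\min B-1)$ and $(\max A+1,\max B+1)$.
They neither enclose nor are enclosed by any pair in $A\times B$.
For $1\le t\le\nu+1$, let $\cL_t$ list those of the sentinels and of $e_1,\ldots,e_{t-1}$ that are maximal under enclosure, sorted by first coordinate.
Both coordinates increase strictly along $\cL_t$, and the sentinels are its two ends.
Two consecutive members $(i',j')$ and $(i'',j'')$ define the \emph{corner} $(i''-1,j'+1)$.

We claim that $(i,j)\in A\times B$ is enclosed by none of $e_1,\ldots,e_{t-1}$ if and only if it encloses a corner of $\cL_t$.
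Suppose that it is enclosed by none of them, and let $(i',j')$ be the last member of $\cL_t$ with $i'\le i$.
Then $j'<j$, and the next member has $i''>i$, so $(i,j)$ encloses their corner.
Conversely, suppose that $i<i''$ and $j'<j$ for two consecutive members.
The members up to $(i',j')$ have second coordinate below $j$, and the others have first coordinate above $i$.
Thus no member of $\cL_t$ encloses $(i,j)$, and the claim follows.

The list $\cL_{t+1}$ either equals $\cL_t$ or arises from it by replacing a possibly empty run of consecutive members with $e_t$.
Each step creates at most two corners, so at most $2\nu+1$ corners ever appear.
A balanced search tree maintains the lists within the stated time.
For each corner $(p,q)\in A\times B$, put $(p,q,t)$ into $Q$, where $\cL_t$ is the last list with that corner.
Any other corner has $p<\min A$ or $q>\max B$, and is enclosed by no pair in $A\times B$.
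By the claim, the largest $t$ for which $(i,j)$ encloses a corner of $\cL_t$ is the index in the definition of $\varphi(i,j)$.
This proves the formula.
\end{proof}

\subsection{Layered Graphs with Nested Comparisons}

A \emph{layered graph with comparisons} consists of the following data.
\begin{enumerate}
\item Layers $V_0,\ldots,V_L$, which are nonempty intervals of integers with $V_0=\{0\}$, $V_L=\{Z\}$, and $\max V_{v-1}+1<\min V_v$ for all $v\geq1$.
\item Edge sets $E_v\subseteq V_{v-1}\times V_v$ with weights $\omega(e)\ge0$.
\item Vertex labels $\lab(z)\in[N]$ that are nondecreasing within each layer.
\item A set of \emph{comparisons} $(u,v)$ with $0<u<v<L$. Any two of them, named so that $u\le u'$, satisfy $v<u'$ or $u<u'<v'<v$.
\end{enumerate}
A path $z_0,\ldots,z_L$ is \emph{admissible} if $\lab(z_u)\ge\lab(z_v)$ for every comparison $(u,v)$.
Let $\omega^\star$ be the least weight of an admissible path, or $\infty$ if there is none.

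Let $M$ be an integer larger than the weight of every edge and of every path from $0$ to $Z$, and put $\Lambda=M(Z+1)$.
For each comparison $(u,v)$, put $H_u=H_v=(v-u+1)\Lambda$.
For every other layer $v$, put $H_v=\Lambda$.
We view the vertices as times and create three kinds of requests.
\begin{description}
\item[Anchor requests.] Each layer $v$ has a request with window $[\min V_v,\max V_v]$ and location $H_v$.
\item[Comparison requests.] For a comparison $(u,v)$ and $c\in[N]$, let $p$ be the last vertex of $V_u$ with label at most $c$, and let $q$ be the first vertex of $V_v$ with label above $c$. If both exist, create a request with window $[p+1,q-1]$ and location $H_u$.
\item[Edge requests.] Give the edge $(i,j)$ the \emph{price} $M(j-i)+\omega(i,j)$, which lies in $(0,\Lambda)$. For each $v$, apply Lemma~\ref{lem:staircase} to the edges of $E_v$, listed by nondecreasing prices $\kappa_1,\ldots,\kappa_\nu$, with $\kappa_{\nu+1}=\Lambda$. Call the resulting function $\varphi_v$. For each $(p,q,t)\in Q$, create a request with window $[p+1,q-1]$ and location $\kappa_t$.
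\end{description}

We record two facts.
First, let $u<v$, $i,p\in V_u$, and $j,q\in V_v$.
The window $[p+1,q-1]$ contains the time $\max V_u+1$, and
\begin{equation}
\label{eq:miss}
[p+1,q-1]\text{ contains neither $i$ nor $j$}\iff i\le p\text{ and }q\le j.
\end{equation}
In particular, some request of a comparison $(u,v)$ misses both $i$ and $j$ if and only if $\lab(i)<\lab(j)$.
Second, for $(i,j)\in V_{v-1}\times V_v$,
\begin{equation}
\label{eq:price}
\varphi_v(i,j)-M(j-i)\quad
\begin{cases}
=\omega(i,j)&\text{if }(i,j)\in E_v,\\
\ge M&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, an edge that encloses $(i,j)$ and differs from it has price at least $M(j-i+1)$, and also $\Lambda\ge M(j-i+1)$.

\begin{lemma}
\label{lem:layered}
Let $I$ be this instance and let $K_0=MZ+\sum_vH_v$.
Then
$$
\min\{\OPT(I)-K_0,\,M\}=\min\{\omega^\star,\,M\}.
$$
\end{lemma}

\begin{proof}
Let $z_0,\ldots,z_L$ be an admissible path.
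The services $(z_v,H_v)$ cover all anchor requests and, by admissibility, all comparison requests.
They also cover each edge request of $E_v$ whose window contains $z_{v-1}$ or $z_v$, since its location is at most $\Lambda$.
By~\eqref{eq:miss} and Lemma~\ref{lem:staircase}, the other edge requests of $E_v$ are covered by one service at time $\max V_{v-1}+1$ and location $\varphi_v(z_{v-1},z_v)$.
The terms $M(z_v-z_{v-1})$ sum to $MZ$, so by~\eqref{eq:price} the total cost is $K_0$ plus the weight of the path.
Hence $\OPT(I)\le K_0+\omega^\star$.

It remains to prove $\OPT(I)\ge K_0+\omega^\star$ under the assumption that $\OPT(I)<K_0+M=\Lambda+\sum_vH_v$.
Take a normal optimal solution, whose service times are integers.
For each $v$, choose a service $(z_v,y_v)$ that covers the anchor request of layer $v$, and call it an \emph{anchor}.
Then $z_v\in V_v$ and $y_v\ge H_v$, and the anchors are distinct.
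By the assumption, $y_v<H_v+\Lambda$ for all $v$, and every other service has location below $\Lambda$.

Consider a request of a comparison $(u,v)$.
Its location is $H_u\ge2\Lambda$, so only an anchor can cover it.
The anchors of layers before $u$ or after $v$ lie outside its window.
A layer $t$ with $u<t<v$ belongs to no comparison or to a strictly shorter one, so $y_t<H_t+\Lambda\le H_u$.
The request is therefore covered at time $z_u$ or $z_v$.
As this holds for all requests of the comparison, $\lab(z_u)\ge\lab(z_v)$.

By Lemma~\ref{lem:staircase}, some edge request with location $\varphi_v(z_{v-1},z_v)$ has its window inside the open interval $(z_{v-1},z_v)$.
These intervals are disjoint and contain no anchor.
Consequently,
$$
\OPT(I)\ge\sum_{v=0}^LH_v+\sum_{v=1}^L\varphi_v(z_{v-1},z_v)
=K_0+\sum_{v=1}^L\bigl(\varphi_v(z_{v-1},z_v)-M(z_v-z_{v-1})\bigr).
$$
The last sum is below $M$ and has nonnegative terms.
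By~\eqref{eq:price}, every pair $(z_{v-1},z_v)$ is an edge.
Thus $z_0,\ldots,z_L$ is an admissible path and the sum is its weight, which is at least $\omega^\star$.
\end{proof}

\subsection{The Labelled Triangle Problem}

Fix integers $S=2^s\ge2$, $N\ge2$, and $T,W\ge1$.
An instance of the \emph{labelled triangle problem} has a \emph{term} $(g,t)$ for each $g\in[3]$ and $t\in\{1,\ldots,T\}$, where $g$ is read modulo $3$.
The term has two relations $A_{g,t},B_{g,t}\subseteq[S]\times[N]$ and weights $w_{g,t}(c)\in[0,W]$ for $c\in[N]$.
A solution chooses $X_0,X_1,X_2\in[S]$ and labels $c_{g,t}\in[N]$ such that
$$
(X_g,c_{g,t})\in A_{g,t}
\quad\text{and}\quad
(X_{g+1},c_{g,t})\in B_{g,t}
\qquad\text{for all }g,t.
$$
Its value is $\sum_{g,t}w_{g,t}(c_{g,t})$, which is below $P:=3TW+1$.
Let $\val(w)$ be the least value of a solution, or $\infty$ if there is none.

\begin{theorem}
\label{thm:reduction}
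Given the relations and $W$, one can construct in $O(TNS\log(TNS))$ time a pattern $\Pi$ with $O(TNS)$ requests and $D=O(TN+s)$ ranks, an affine map $w\mapsto y(w)$, and an integer $K$ with the following property.
For all $w\in[0,W]^{3TN}$, we have $0<y_1(w)<\cdots<y_D(w)$ and
$$
\min\{f_\Pi(y(w))-K,\,P\}=\min\{\val(w),\,P\}.
$$
If $w$ is integral, all times and locations are integers of size at most $SW(T+N+s)^{O(1)}$.
\end{theorem}

\begin{proof}
We build a layered graph with $L=6s+12T$ steps, divided into three blocks of $2s+4T$ steps.
Layer $v$ has the vertices $NSv(v+1)+z$ for $z\in[NS]$.
We call $z$ the \emph{register} of the vertex and give the vertex the label $\lfloor z/S\rfloor$.
In the four layers that begin or end a block, we keep only the register $0$.
Edges are described by their effect on the register.
Block $g\in[3]$ has three parts.
\begin{enumerate}
\item \emph{Loading.} For $b=0,\ldots,s-1$, one step has the edges $z\to z$ and $z\to z+2^b$ for all $z\in[2^b]$.
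\item \emph{Testing.} The relations $B_{g-1,1},\ldots,B_{g-1,T},A_{g,T},\ldots,A_{g,1}$ are tested in this order. A test takes two steps. For each $(X,c)$ in the relation, the first step has the edge $X\to cS+X$ and the second has the edge $cS+X\to X$.
\item \emph{Unloading.} For $b=s-1,\ldots,0$, one step has the edges $z\to z$ and $z+2^b\to z$ for all $z\in[2^b]$.
\end{enumerate}
A path through block $g$ thus chooses one value $X_g\in[S]$.
For each tested relation it also chooses a label $c$ such that $(X_g,c)$ is in the relation, and $c$ is the label of its vertex in the middle layer of the test.

For each term $(g,t)$, add a comparison between the middle layers of the tests of $A_{g,t}$ and $B_{g,t}$.
The comparisons with $g=0$ are nested around the end of block $0$, and those with $g=1$ are nested around the end of block $1$.
These two families are disjoint.
The comparisons with $g=2$ join the first $T$ tests of block $0$ to the last $T$ tests of block $2$, and are nested around both families.
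The comparisons therefore satisfy the required condition.

In the earlier of the two tests of a term $(g,t)$, give the edge $X\to cS+X$ the weight $w_{g,t}(c)+Pc$.
In the later test, give it the weight $P(N-c)$.
All other edges have weight $0$.
A path that chooses $c_{g,t}$ in the earlier tests and $c'_{g,t}$ in the later tests has weight
$$
3TPN+\sum_{g,t}w_{g,t}(c_{g,t})+P\sum_{g,t}(c_{g,t}-c'_{g,t}).
$$
We may therefore take $M=P+6TPN$.
The path is admissible if and only if $c_{g,t}\ge c'_{g,t}$ for all terms.
The paths with equality throughout correspond to the solutions of the labelled triangle problem.
Every other admissible path has weight at least $3TPN+P$.
Since $M\ge3TPN+P$, Lemma~\ref{lem:layered} gives the stated identity with $K=K_0+3TPN$.

Next we check that one pattern works for all $w$.
An edge $(i,j)$ of step $v$ that changes the register by $\delta$ has length $j-i=2NSv+\delta$, where $|\delta|<NS$.
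The length determines $v$ and $\delta$, and these determine the weight of the edge as an affine function of $w$.
All weights lie in $[0,M)$.
Hence, for every $w$, edges of equal length have equal prices and longer edges have strictly larger prices.
We list each $E_v$ by length and break ties in a fixed way.
Then the sets $Q$ of Lemma~\ref{lem:staircase}, and so all windows, are independent of $w$.
Every location is a price or one of the constants $\Lambda,2\Lambda,\ldots,(L+1)\Lambda$, so the order of the locations is independent of $w$ as well.

A loading or unloading step has two edge lengths, and a testing step has at most $N$.
Thus $D\le12s+12TN+L+1$.
There are at most $12S+12TNS$ edges, $L+1$ anchor requests, and $3TN$ comparison requests.
The bounds on the number of requests and on the construction time now follow from Lemma~\ref{lem:staircase}.
Finally, $Z=NSL(L+1)$, and no time or location exceeds $(L+1)M(Z+1)$.
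\end{proof}

\begin{corollary}
\label{cor:clique}
Suppose that LAD with polynomially bounded integer data can be solved in $O(n^\gamma)$ time, where $\gamma>1$.
Then, for every fixed $k$, the minimum weight of a $3k$-clique in a $q$-vertex graph with nonnegative integer edge weights $q^{O(1)}$ can be computed in $O(q^{\gamma(k+2)})$ time.
\end{corollary}

\begin{proof}
Let $S$ be the least power of two with $S\ge q^k$, and identify $q^k$ elements of $[S]$ with the $k$-tuples of vertices.
The remaining elements occur in no relation.
The labels are the $N=q^2$ ordered pairs of vertices.
For each $g$, create one term for each pair of positions within $X_g$, and one for each pair formed by a position of $X_g$ and a position of $X_{g+1}$.
The relations of a term require its label to be an edge of the graph that agrees with the tuples at these two positions.
The weight of a label is the weight of that edge.
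Every pair among the $3k$ positions has exactly one term, so $\val(w)$ is the minimum weight of a $3k$-clique.
Theorem~\ref{thm:reduction} gives an instance with $O(q^{k+2})$ requests and data of size $q^{O(1)}$.
We duplicate requests, if needed, to reach $\Theta(q^{k+2})$.
\end{proof}

\begin{remark}
The hypothesis that weighted cliques require essentially exhaustive search was refuted in~\cite{alman2026}, and several related hypotheses have also fallen; see~\cite{bringmann2026}.
We therefore state Corollary~\ref{cor:clique} only as a transfer of running times.
For example, an $O(n^2)$ algorithm for LAD in the style of~\cite{knuth1971} would solve minimum-weight $3k$-clique in $O(q^{2k+4})$ time.
The next section uses no hypothesis.
\end{remark}

\section{A Nearly Matching Lower Bound for Dynamic Programs}
\label{sec:lower}

We show that Theorem~\ref{thm:benchmark} is tight up to logarithmic factors.

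\begin{theorem}
\label{thm:lower}
For every sufficiently large $n$, there is a pattern with $n$ requests and $O(\log n)$ ranks such that every circuit that solves it has $\Omega(n^3/\log^3n)$ minimum gates.
\end{theorem}

The hard pattern comes from a labelled triangle instance with $S^3$ solutions and only $O(\log S)$ terms, in which no solution can be assembled from the labels of two others.
We obtain it by the usual random construction of superimposed codes, a notion from~\cite{kautz1964}.
Given functions $\alpha_{g,t},\beta_{g,t}:[S]\to\{0,1\}$ and a triple $\sigma=(X_0,X_1,X_2)\in[S]^3$, define
$$
c_{g,t}(\sigma)=2\alpha_{g,t}(X_g)+\beta_{g,t}(X_{g+1})\in[4].
$$

\begin{lemma}
\label{lem:code}
Let $S=2^s\ge2$ and $T=22s$.
The functions can be chosen so that for all triples $\rho,\sigma,\sigma'$ with $\rho\notin\{\sigma,\sigma'\}$, some term $(g,t)$ satisfies $c_{g,t}(\rho)\notin\{c_{g,t}(\sigma),c_{g,t}(\sigma')\}$.
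\end{lemma}

\begin{proof}
Choose all function values independently and uniformly, and fix $\rho,\sigma,\sigma'$.
The triple $\rho$ differs from $\sigma$ in some coordinate and from $\sigma'$ in some coordinate.
Choose $g$ so that both coordinates lie in $\{g,g+1\}$.
For a given $t$, condition on the two random bits that form $c_{g,t}(\rho)$.
Each of $c_{g,t}(\sigma)$ and $c_{g,t}(\sigma')$ still contains an unexposed bit.
These two bits are independent, or they are the same random variable in the same position.
With probability at least $1/4$, both differ from the corresponding bits of $c_{g,t}(\rho)$.
Different values of $t$ are independent.
By the union bound, the construction fails with probability at most $S^9(3/4)^{22s}$, which is below $1$ because $(4/3)^{22}>2^9$.
\end{proof}

The next lemma extends Schnorr's bound~\cite{schnorr1976} to circuits that have affine inputs and need only be correct on a box.
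Its middle step is the classical argument that a triangle has no nontrivial Minkowski summands~\cite{shephard1963}.

\begin{lemma}
\label{lem:gates}
Let $\cU$ be a family of at least two subsets of $\{1,\ldots,d\}$, all of the same size, such that no member is contained in the union of two others.
For $\sigma\in\cU$, let $\ell_\sigma(w)=K+\sum_{i\in\sigma}w_i$, where $K$ is a constant.
Every circuit that computes $f=\min_{\sigma\in\cU}\ell_\sigma$ on $(0,1)^d$ has at least $|\cU|/2$ minimum gates.
\end{lemma}

\begin{proof}
For a set $J$, let $w^J$ have the entries $1/3$ on $J$ and $2/3$ elsewhere.
At $w^\sigma$, the minimum defining $f$ is attained only by $\sigma$.
At $w^{\sigma\cup\sigma'}$, it is attained exactly by $\sigma$ and $\sigma'$.
We identify each gate with the function that it computes.

Fix $\sigma$, and at each minimum gate \emph{select} a child that attains the minimum at $w^\sigma$.
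If every minimum gate is replaced by its selected child, each gate $G$ computes an affine function $G_\sigma$.
By induction, $G\le G_\sigma$ everywhere, with equality at $w^\sigma$.
For the output gate $O$, the affine function $O_\sigma-\ell_\sigma$ is nonnegative near $w^\sigma$ and vanishes at $w^\sigma$.
Hence $O_\sigma=\ell_\sigma$.

Say that $\sigma$ \emph{uses} $G$ if $G$ can be reached from $O$ by passing to either child of a sum gate or to the selected child of a minimum gate.
Consider the nonnegative slack $G_\sigma-G$.
At a sum gate it is the sum of the slacks of the children, and at a minimum gate it is at least the slack of the selected child.
Therefore,
\begin{equation}
\label{eq:slack}
G_\sigma-G\le\ell_\sigma-f\quad\text{on }(0,1)^d,\qquad\text{whenever $\sigma$ uses $G$.}
\end{equation}

Suppose that two distinct members $\sigma$ and $\sigma'$ use $G$.
From~\eqref{eq:slack} and $G\le\min\{G_\sigma,G_{\sigma'}\}$, we obtain
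$$
-(\ell_{\sigma'}-f)\le G_\sigma-G_{\sigma'}\le\ell_\sigma-f.
$$
Both outer expressions vanish at all points of the hyperplane $\{\ell_\sigma=\ell_{\sigma'}\}$ near $w^{\sigma\cup\sigma'}$.
The affine function $G_\sigma-G_{\sigma'}$ thus vanishes on the whole hyperplane, so it is a scalar multiple of $\ell_\sigma-\ell_{\sigma'}$.

It follows that the map $\sigma\mapsto G_\sigma$, restricted to the members that use $G$, is injective or constant.
To see this, suppose that $G_\sigma=G_{\sigma'}$ for two distinct users, and let $\rho$ be a third user.
Then $G_\rho-G_\sigma$ is a multiple of both $\ell_\rho-\ell_\sigma$ and $\ell_\rho-\ell_{\sigma'}$.
These two functions are linearly independent, because three distinct $0/1$ vectors are never collinear.
Hence $G_\rho=G_\sigma$.

Call $G$ \emph{varying} if this map is not constant.
The output gate is varying, and no input gate is.
Every user of a sum gate uses both of its children, so a varying sum gate has a varying child.
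Given $\sigma$, start at $O$ and descend through varying gates for as long as possible, allowing only the selected child at a minimum gate.
The descent stops at a varying minimum gate $G$ whose selected child $G'$ is not varying, and $\sigma$ uses both gates.
The function $G_\sigma=G'_\sigma$ is determined by $G'$, and it determines $\sigma$ by injectivity at $G$.
Thus different members of $\cU$ give different pairs $(G,G')$.
Each minimum gate is the first entry of at most two such pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S=2^s$, $T=22s$, $N=4$, $W=1$, and the functions from Lemma~\ref{lem:code}.
With $a$ and $b$ ranging over $\{0,1\}$, let
$$
A_{g,t}=\{(X,2a+b):a=\alpha_{g,t}(X)\},\qquad
B_{g,t}=\{(X,2a+b):b=\beta_{g,t}(X)\}.
$$
Each triple $\sigma$ extends to exactly one solution, whose labels are $c_{g,t}(\sigma)$.
Its value is the sum of the $3T$ coordinates of $w$ with indices $(g,t,c_{g,t}(\sigma))$.
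By Lemma~\ref{lem:code}, these $S^3$ index sets are distinct, and none lies in the union of two others.

Theorem~\ref{thm:reduction} gives a pattern $\Pi$ with $O(s)$ ranks and at most $Cs2^s$ requests, for an absolute constant $C$.
Since $\val(w)<P$, it satisfies $f_\Pi(y(w))=K+\val(w)$ on $[0,1]^{12T}$.
Take a circuit that solves $\Pi$ and substitute $y(w)$ into its input gates, which remain affine.
By Lemma~\ref{lem:gates}, the circuit has at least $S^3/2$ minimum gates.

Given $n$, choose the largest $s$ with $Cs2^s\le n$, and duplicate requests until there are exactly $n$.
Then $s=O(\log n)$ and $S=\Omega(n/\log n)$, and the theorem follows.
\end{proof}

\begin{remark}
The bound holds for every choice of states and transitions, provided that this choice depends only on the pattern.
It does not apply to algorithms that branch on computed costs or use them as table indices.
The algorithms of the next two sections are outside the circuit model.
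\end{remark}

\section{A Subcubic Exact Algorithm}
\label{sec:exact}

The $(\min,+)$ product of two matrices is given by $(U\star V)[i,j]=\min_k\{U[i,k]+V[k,j]\}$.
We use the following result.

\begin{theorem}[{\cite[Theorem~2]{alman2026}}]
\label{thm:minplus}
The $(\min,+)$ product of two $s\times s$ matrices with integer entries of absolute value $s^{O(1)}$ can be computed deterministically in $O(s^{2.9995})$ time on a word RAM.
For real entries, it can be computed by a Las Vegas algorithm in $O(s^{2.998})$ expected time on a real RAM.
\end{theorem}

Because the split point in~\eqref{eq:recurrence} is unrestricted, the recurrence can be evaluated in the order of Valiant's parser~\cite{valiant1975}.
Algorithm~\ref{alg:exact} follows the presentation of Okhotin~\cite{okhotin2014}.
Let $m'$ be the least power of two with $m'\ge m+2$, and put $h(i,j)=0$ for $j>m+1$.
We extend $F$ to all indices in $[m']$ by the recurrence, which leaves the entries with $j\le m+1$ unchanged.
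The algorithm keeps an auxiliary table $Y$, initially $\infty$, and starts with the call \textsc{Solve}$([m'])$.
For an index interval $A$, we write $A_1$ and $A_2$ for its lower and upper halves.

\begin{algorithm}[ht]
\caption{Exact algorithm for offline LAD}
\label{alg:exact}
\begin{algorithmic}[1]
\Procedure{Solve}{$A$}
    \If{$|A|>1$}
        \State \textsc{Solve}$(A_1)$; \textsc{Solve}$(A_2)$; \textsc{Fill}$(A_1,A_2)$
    \EndIf
\EndProcedure
\Procedure{Fill}{$A,B$}
    \If{$A=\{i\}$ and $B=\{j\}$}
        \State $F[i,j]\gets0$ if $j=i+1$, and $F[i,j]\gets h(i,j)+Y[i,j]$ otherwise
    \Else
        \State \textsc{Fill}$(A_2,B_1)$
        \State \textsc{Update}$(A_1,A_2,B_1)$; \textsc{Fill}$(A_1,B_1)$
        \State \textsc{Update}$(A_2,B_1,B_2)$; \textsc{Fill}$(A_2,B_2)$
        \State \textsc{Update}$(A_1,A_2,B_2)$; \textsc{Update}$(A_1,B_1,B_2)$; \textsc{Fill}$(A_1,B_2)$
    \EndIf
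\EndProcedure
\Procedure{Update}{$A,C,B$}
    \State $Y[A,B]\gets\min\{Y[A,B],\,F[A,C]\star F[C,B]\}$, entry by entry
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:exact}
Suppose that $(\min,+)$ products of $s\times s$ matrices with polynomially bounded integer entries take $O(s^\mu)$ time, where $2<\mu\le3$.
Then LAD with integer locations $n^{O(1)}$ can be solved in $O(n^\mu)$ time.
In particular, it can be solved deterministically in $O(n^{2.9995})$ time.
With real locations, it can be solved in $O(n^{2.998})$ expected time.
\end{theorem}

\begin{proof}
We claim that each call \textsc{Fill}$(A,B)$ starts in the following state.
The entries of $F$ with both indices in $A$, or both in $B$, are correct.
For $(i,j)\in A\times B$, the entry $Y[i,j]$ is the minimum of $F(i,k)+F(k,j)$ over $\max A<k<\min B$.
We also claim that the call then computes $F$ correctly on $A\times B$.
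Note that it changes no entry outside $A\times B$.

The starting state holds for the calls made by \textsc{Solve}, where the range of $k$ is empty.
For singletons, correctness is Lemma~\ref{lem:recurrence}.
For larger intervals, the four recursive calls need the range of $k$ to be enlarged by $\varnothing$, $A_2$, $B_1$, and $A_2\cup B_1$, respectively.
The updates add exactly these ranges.
They read only entries within $A$, entries within $B$, and blocks completed by the preceding recursive calls.
Both claims follow by induction.

For each power of two $s$, the algorithm computes $O((n/s)^2)$ products of side $s$.
If $s\ge n^{\mu-2}$, the entries have size $s^{O(1)}$, and these products take $O(n^2s^{\mu-2})$ time in total.
For smaller $s$ we multiply directly, in total time $O(n^2s)$.
Both bounds sum to $O(n^\mu)$ over their ranges of $s$.

Each request $r$ belongs to $I(i,j)$ exactly when $i\le i_r$ and $j\ge j_r$, for two indices $i_r$ and $j_r$ found by sorting.
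The table $h$ is therefore obtained by two-dimensional prefix maxima in $O(n^2)$ time.
Tracing~\eqref{eq:recurrence} back visits $O(n)$ states and recovers an optimal solution in $O(n^2)$ time.
The two explicit bounds follow from Theorem~\ref{thm:minplus}, with the same analysis for real entries.
\end{proof}

\section{A Near-Linear Approximation Scheme}
\label{sec:approx}

To approach linear time, we must avoid the table of all pairs $(i,j)$.
We exchange the roles of cost and index, as in approximation schemes for knapsack~\cite{ibarra1975}.
For each starting index and each of a few budgets, we store how far that budget reaches.
Rounding errors stay small because the solution is assembled in few rounds.
In this section, arithmetic operations take unit time.

Let $\eps\in(0,1]$ and let $x_{\max}$ be the largest location.
Put $y_0=0$ and $y_\ell=(\eps x_{\max}/n)(1+\eps)^{\ell-1}$ for $1\le\ell\le D$, where $D$ is the first index with $y_D\ge x_{\max}$.
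Round every location up to the nearest $y_\ell$.
A normal solution has at most $n$ services and $\OPT(I)\ge x_{\max}$, so rounding increases the optimum by a factor of at most $1+2\eps$.
From now on, $F$ and $h$ refer to the rounded instance.

Put $q=\lceil\log_2(m+1)\rceil$ and $\delta=\eps/(Dq)$.
The set $\cB$ of \emph{budgets} consists of $0$ and the numbers $y_1(1+\delta)^t$ for $t=0,1,\ldots$, up to the first one that is at least $3ny_D$.
For $i\le m$, let $\lm_\ell(i)$ be the largest $j\le m+1$ with $h(i,j)\le y_\ell$, and put $\lm_\ell(m+1)=m+1$.
This function is nondecreasing in $i$, and $\lm_\ell(i)>i$ for $i\le m$.
Algorithm~\ref{alg:approx} gives the procedure.

\begin{algorithm}[ht]
\caption{Approximation scheme for offline LAD}
\label{alg:approx}
\begin{algorithmic}[1]
\State $R[i,b]\gets\lm_0(i)$ for all $0\le i\le m+1$ and $b\in\cB$
\For{stage $\ell=1$ to $D$}
    \For{round $t=1$ to $q$}
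        \State $R'\gets R$
        \For{all $i$ and all $b,b_1\in\cB$ with $b_1+y_\ell\le b$}
            \State $b_2\gets$ the largest budget that is at most $b-b_1-y_\ell$
            \State $R'[i,b]\gets\max\bigl\{R'[i,b],\ \min\{\lm_\ell(i),\,R[R[i,b_1],b_2]\}\bigr\}$
        \EndFor
        \State $R\gets R'$
    \EndFor
\EndFor
\State \Return the least $b\in\cB$ with $R[0,b]=m+1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:approx}
For every $\eps\in(0,1]$, a solution of cost at most $(1+\eps)\OPT(I)$ can be computed in $O(n\,\eps^{-5}\log^8(2n/\eps))$ time.
\end{theorem}

\begin{proof}
By induction over the rounds, $R[i,b]$ is nondecreasing in both arguments, and $R[i,b]>i$ for $i\le m$.
No entry ever decreases.

We first show that $i<j\le R[i,b]$ implies $F(i,j)\le b$.
Initially this holds because $I(i,j)$ is empty.
Suppose that the entry was last raised in stage $\ell$ using $b_1$ and $b_2$, and let $k=R[i,b_1]$ in the table of the preceding round.
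If $j\le k$, then $F(i,j)\le b_1$ by induction.
Otherwise, $i<k<j\le R[k,b_2]$ and $h(i,j)\le y_\ell$, so~\eqref{eq:recurrence} gives $F(i,j)\le y_\ell+b_1+b_2\le b$.
With stored pointers, this argument constructs a solution of cost at most $b$.
It visits $O(n)$ subproblems per round, because their index intervals have disjoint interiors.

We next bound the returned budget.
Say that $(i,j)$ is \emph{certified at cost $c$} if $R[i,b]\ge j$ for some budget $b\le c$.
Suppose that, before a round of stage $\ell$, the pairs $(i,k)$ and $(k,j)$ are certified at costs $c_1$ and $c_2$.
Suppose also that $h(i,j)\le y_\ell$ and $c_1+c_2+y_\ell\le3ny_D$.
Then after the round,
\begin{equation}
\label{eq:merge}
(i,j)\text{ is certified at cost }(1+\delta)(c_1+c_2+y_\ell).
\end{equation}
Indeed, add $y_\ell$ to the two witnessing budgets, round the sum up to a budget $b$, and apply the monotonicity of $R$.

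We claim that after stage $\ell$, every pair with $h(i,j)\le y_\ell$ is certified at cost $(1+\delta)^{\ell q}F(i,j)$.
For $\ell=0$, this follows from the initialization.
For $\ell\ge1$, take a normal optimal solution for $I(i,j)$.
All its locations are at most $y_\ell$.
Let its services at location $y_\ell$ have the time indices $k_1<\cdots<k_{p-1}$, and put $k_0=i$ and $k_p=j$.
Let $C(u,v)$ be the cost of its services strictly between $\tau_{k_u}$ and $\tau_{k_v}$.

The services counted in $C(u,u+1)$ cover $I(k_u,k_{u+1})$ and have locations at most $y_{\ell-1}$.
By induction, $(k_u,k_{u+1})$ is therefore certified at cost $(1+\delta)^{(\ell-1)q}C(u,u+1)$ when stage $\ell$ begins.
For $u<u'<v$, we have $C(u,v)=C(u,u')+C(u',v)+y_\ell$.
Repeated use of~\eqref{eq:merge} shows that after $t$ rounds, every pair $(k_u,k_v)$ with $0<v-u\le2^t$ is certified at cost $(1+\delta)^{(\ell-1)q+t}C(u,v)$.
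All these costs are at most $e^\eps ny_D\le3ny_D$, as~\eqref{eq:merge} requires.
Since $p\le m+1\le2^q$ and $C(0,p)=F(i,j)$, the claim follows.

The returned budget is thus at most $e^\eps(1+2\eps)\OPT(I)\le(1+8\eps)\OPT(I)$, and we run the algorithm with $\eps/8$ in place of $\eps$.

For the running time, let $\lambda=\log(2n/\eps)$.
Then $D=O(\lambda/\eps)$, $q=O(\lambda)$, and $|\cB|=O(\lambda/\delta)=O(\lambda^3/\eps^2)$.
The value $\lm_\ell(i)$ is the least deadline index among the requests with $a_r>\tau_i$ and $x_r>y_\ell$, or $m+1$ if there is none.
After sorting, suffix minima give these values in $O(n)$ time per stage.
The $Dq$ rounds take $O(n|\cB|^2)$ time each, for a total of $O(n\lambda^8/\eps^5)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We asked whether offline LAD needs cubic work, and the answer depends on the operations allowed.
Pure dynamic programs need $n^3$ operations up to logarithmic factors, already on a path with $O(\log n)$ vertices.
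Fast $(\min,+)$ multiplication gives a polynomial saving, and every further saving carries over to minimum-weight clique.
If a factor $1+\eps$ in cost is acceptable, near-linear time suffices.

We leave two questions.
One is whether the factor $\log^3n$ between Theorems~\ref{thm:benchmark} and~\ref{thm:lower} can be removed, or whether every pattern has a circuit of size $o(n^3)$.
The other is how the complexity grows with the number $D$ of distinct locations.
Our bound excludes circuits of size $2^{o(D)}n^{3-\eps}$ for every fixed $\eps>0$, but it leaves open whether near-linear size is possible for each fixed $D$.

\end{document}
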